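# VALUE TARGET LOWER BOUNDING FROM SAMPLED TRAJECTORIES, AT A HORIZON-FREE SAMPLE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value target lower bounding is known to converge to the optimal value when all expectations are exact. Its sampled form is biased in stochastic environments, and the convergence theorem says nothing about sample efficiency. We give a sampled form that resolves both issues. With high probability it converges to the optimal value, under the original condition on the lower bound and under arbitrary adaptive behavior that keeps trying every action. It also keeps pace with the exact iteration: with $n$ samples per target and returns in $[0,U]$, it trails by $\tilde O(U\sqrt{t/n})$ after $t$ sweeps. The number of sweeps thus replaces the horizon in the sample cost. The general bound adapts to variance and covers undiscounted tasks and unbounded rewards. On tasks of length $L$ that are solved by joining $K$ pieces of logged behavior, $\tilde O(LK/\varepsilon^2)$ episodes suffice for accuracy $\varepsilon\le1$. This is optimal up to logarithms, while every method that treats the data as an unordered collection of transitions needs $\tilde\Omega(L^2/\varepsilon^2)$.

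## 1 INTRODUCTION

Temporal difference learning moves reward information backward by one step per update. An observed return can move it much further. The paper *Faster Reinforcement Learning with Value Target Lower Bounding* (VTLB) exploits this by replacing the Bellman target $\mathcal Bv$ with $\max(\mathcal Bv,f)$. Its main theorem shows convergence to the optimal value $v^*$ at the discount rate $\gamma$, provided that $f$ does not exceed the best expected bootstrapped return.

A learner has only sampled returns, and taking a maximum with those rewards luck. Appendix A.7 of VTLB exhibits the resulting bias and leaves its removal open. The theorem also counts sweeps, whereas the gains observed in practice are in samples.

We collect trajectory segments into groups and replace the targets $y_1,\dots,y_n\ge0$ of a group by the confidence bound

$$\Lambda(y_1,\dots,y_n):=\sup_{c>0}\left\{\Big(\frac{\delta}{M(n+1)}\prod_{i=1}^n(c+y_i)\Big)^{1/n}-c\right\}.\tag{1}$$

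Here $M$ is the number of groups, $\delta\in(0,1)$ is a failure probability, and $\Lambda=0$ for an empty group. This is a known statistic (Section 5). We show that when it is used inside a lower bounded target, statistical error is paid once per segment, however long the segment is.

---

**Algorithm 1** Sampled value target lower bounding

**Input:** $M$ groups of segments (Definition 2.1), $\delta$, a table $v_0\ge0$, optional lower bounds $f_t\ge0$

For each sweep $t=0,1,\dots$:

1. Add any newly completed segments $(R_i,\Gamma_i,s_i')$ to their groups.
2. For each group $g$, let $\Lambda_g(v_t)$ be (1) applied to its targets $y_i=R_i+\Gamma_iv_t(s_i')$.
3. For each state $s$, set $v_{t+1}(s)\leftarrow\max\{f_t(s),\ \max_{g\text{ at }s}\Lambda_g(v_t)\}$.

---

Theorem 2.3 extends the VTLB theorem to this algorithm and quantifies its speed. Theorem 4.2 shows that its leading statistical term is optimal up to logarithms and cannot be attained from unordered one-step data.

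## 2 THEORETICAL RESULTS FOR THE TABULAR CASE

### 2.1 BACKGROUND

Consider an MDP with finitely many states and actions, nonnegative random rewards, and discount $\gamma\in(0,1]$. All tables vanish at the terminal state, if there is one. We assume $V:=\|v^*\|_\infty<\infty$ and write $H=1/(1-\gamma)$, which may be infinite. For $\gamma<1$, rewards and initial tables that are bounded below reduce to this case by a constant shift of all values.

The Bellman operator is $\mathcal Bv(s)=\max_a\mathbb E[r+\gamma v(s')\mid s,a]$. We use the standard facts $\mathcal Bv^*=v^*$ and $\mathcal B^j0\uparrow v^*$ (Puterman, 1994). The maximum achievable value of VTLB is

$$\bar G^v(s)=\sup_{\pi,\ \ell\ge1}\mathbb E^\pi\big[r_1+\dots+\gamma^{\ell-1}r_\ell+\gamma^\ell v(s_\ell)\mid s_0=s\big].$$

For $\gamma<1$ and $f_t\le\bar G^{v_t}$, VTLB proves that the exact iteration $v_{t+1}=\max(\mathcal Bv_t,f_t)$ satisfies $\|v_t-v^*\|_\infty\le\gamma^t\|v_0-v^*\|_\infty$.

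In our setting the agent may choose actions and reset episodes by any rule, using the whole history. The *past* at a step includes the chosen action but not its outcome.

### 2.2 CONVERGENCE OF SAMPLED VALUE TARGET LOWER BOUNDING

**Definition 2.1.** A *segment* from $s$ is a run of $1\le\ell<\infty$ steps within one episode that begins in $s$ and whose start and end are stopping times. It is recorded as $(R,\Gamma,s')$, where $R$ is its discounted reward, $\Gamma=\gamma^\ell$, and $s'$ is its final state. A *group* at $s$ is a sequence of segments from $s$, each starting no earlier than the previous one ends. Every completed segment of a group is kept.

Different groups may overlap arbitrarily, so one episode can serve many of them. The *one-step group* of $(s,a)$ contains all transitions from that pair.

Accumulated discounted reward plus discounted $v^*$ is a nonnegative supermartingale under any behavior. By optional stopping, every segment from $s$ satisfies

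$$\mathbb E[R+\Gamma v^*(s')\mid\text{past at its start}]\le v^*(s).\tag{2}$$

For a group $g$ at $s$, let $\mathcal P_g$ be a fixed nonempty set of laws of segments from $s$ that almost surely contains the conditional law of each of its segments. A single law suffices for a one-step group, or for a fixed Markov policy with a fixed stopping rule. Larger sets describe behavior that changes during training.

**Definition 2.2.** A *plan* of $t$ sweeps is fixed independently of the data. It consists of a table $0\le x_0\le v^*$, counts $n_g\ge1$, and, for each $j<t$ and state $s$, either a *stop value* in $[0,v^*(s)]$ or a group at $s$. Put

$$\kappa_t(n)=\frac2n\log\frac{Mt(n+1)}{\delta}.$$

The plan's value $x_j$, variance $\sigma_j^2$ and cost $\rho_j$ are defined as follows, starting from $\sigma_0^2=\rho_0=0$. If it stops at $(j,s)$, then $x_{j+1}(s)$ is the stop value and $\sigma^2_{j+1}(s)=\rho_{j+1}(s)=0$. If it uses $g$, then

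$$\begin{aligned}
x_{j+1}(s)&=\inf_{P\in\mathcal P_g}\mathbb E_P[R+\Gamma x_j(s')],\\
\sigma^2_{j+1}(s)&=\sup_{P\in\mathcal P_g}\big\{\operatorname{Var}_P(R+\Gamma v^*(s'))+\mathbb E_P[\Gamma\sigma_j^2(s')]\big\},\\
\rho_{j+1}(s)&=\kappa_t(n_g)+\sup_{P\in\mathcal P_g}\mathbb E_P[\Gamma\rho_j(s')].
\end{aligned}$$

Its *shortfall* is $b_j=v^*-x_j$, which is nonnegative by (2). The plan is *available* in a run if $x_0\le v_0$, each stop value at $(j,s)$ is at most $f_j(s)$, and each group $g$ used at sweep $j$ holds at least $n_g$ segments by then.

A plan describes one way of joining logged behaviors. Its cost counts segments and ignores their lengths. Algorithm 1 is not told the plan.

**Theorem 2.3.** *Run Algorithm 1 with any lower bounds $0\le f_t\le\bar G^{v_t}$, possibly chosen adaptively.*

*(a) With probability at least $1-\delta$, simultaneously for all $t$,*

$$v_t\le v^*+\gamma^t\|(v_0-v^*)^+\|_\infty.$$

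*(b) Fix a plan of $t$ sweeps and a state $s$. With probability at least $1-\delta$, if the plan is available then*

$$v_t(s)\ge x_t(s)-6\sqrt{\big(\sigma_t^2(s)+2Vb_t(s)\big)\rho_t(s)}-18V\rho_t(s).$$

*(c) Suppose that all one-step groups are included and their sizes tend to infinity almost surely. If $\gamma<1$ or $v_0\le v^*$, then $v_t\to v^*$ with probability at least $1-\delta$.*

Taking the exact lower bounded iteration as the plan gives a direct comparison with VTLB.

**Corollary 2.4.** *In Theorem 2.3, let $\mathcal G$ be a subfamily of the groups that contains all one-step groups. Suppose that each $g\in\mathcal G$ has a single law, holds at least $n$ segments from the start, and satisfies $R+\Gamma v^*(s')\le U$ almost surely. Let $0\le\varphi_j\le\min(f_j,v^*)$ be deterministic, and define the exact iteration*

$$x_0=\min(v_0,v^*),\qquad x_{j+1}(s)=\max\Big\{\varphi_j(s),\ \max_{g\in\mathcal G\text{ at }s}\mathbb E_g[R+\Gamma x_j(s')]\Big\}.$$

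*For each $t\ge1$, with probability at least $1-2\delta$,*

$$x_t-\varepsilon_t\le v_t\le v^*+\gamma^t\|(v_0-v^*)^+\|_\infty,\qquad\varepsilon_t:=12U\sqrt{\min(t,H)\,\kappa_t(n)}.$$

*In particular, $\|v_t-v^*\|_\infty\le\gamma^t\|v_0-v^*\|_\infty+\varepsilon_t$.*

The proofs are in Appendix A.1. We make three comments on the statements.

First, the VTLB bound is the limit $n\to\infty$ of the last inequality. The hypothesis on $f_t$ is unchanged.

Second, sweeps saved become samples saved. Suppose the exact iteration reaches accuracy $\varepsilon$ from $v_0=0$ in $\tau$ sweeps. Then $n=\tilde O(\min(\tau,H)U^2/\varepsilon^2)$ gives accuracy $2\varepsilon$ at the same sweep. For rewards in $[0,1]$ we may take $U=H$, so the usual $H^3/\varepsilon^2$ becomes $\min(\tau,H)H^2/\varepsilon^2$. For a task with a single terminal reward of at most 1, the cost is $\tilde O(\tau/\varepsilon^2)$ however long the episodes are.

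Third, none of $\tau$, $U$, $V$ or the variances needs to be known. With a fixed buffer, a fixed $f$ and $v_0=0$, the update is monotone and $v_t$ increases with $t$. Further sweeps therefore preserve the best guarantee reached so far. For $\gamma<1$ this update is also a $\gamma$-contraction, so the ordinary stopping test bounds the distance to its limit.

## 3 EXAMPLE LOWER BOUND FUNCTIONS

The number of groups enters the error bounds only through $\log M$, so many kinds can be used together.

### 3.1 Episodic tasks

The counterpart of VTLB's lb-DR takes, in each episode, the segment from the first visit to $s$ until the episode ends. For a run with a fixed episode budget, one can include such a group for every interval of episodes. Early poor behavior then does not dilute later good behavior.

Suppose that a group has $n$ segments, that they run to termination, and that the behavior used in each is $\Delta$-optimal from $s$. The behaviors may all be different. A one-segment plan has $b_1(s)\le\Delta$ and $\rho_1(s)=\kappa_1(n)$. No later state needs to be visited twice.

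### 3.2 Continuing tasks

The counterpart of lb-b-$n$step has one group for each state, lookahead length and logged policy.

Segments can also be cut at exploratory actions, as in Watkins (1989). Suppose the agent follows $\pi$ but explores independently with probability $\eta>0$ at each step. Start a segment at a non-exploratory step from $s$ and end it just before the next exploratory step. A plan that follows $\pi$ through these groups starts a new segment with probability $\eta$ at each later step. With $n$ segments per group, it has $\rho_t\le(1+\eta H)\kappa_t(n)$, compared with $H\kappa_t(n)$ for one-step groups.

## 4 INTEGRATION INTO RL ALGORITHMS

### 4.1 FROM VALUES TO POLICIES

With independent rollouts, the learned value is also attained by an executable policy.

**Proposition 4.1.** *Let $\gamma<1$ and $f_t=0$. Suppose that every state has a group, each group is a fixed-size i.i.d. sample from a given policy and stopping rule, and the data at different states are independent. Let $v_\infty=\lim_tv_t$. Let $\hat\pi$ run, from state $s$, the policy of a group maximizing $\Lambda_g(v_\infty)$ until its stopping rule fires, and then choose again. With probability at least $1-\delta$, we have $v^{\hat\pi}\ge v_\infty$.*

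When $v_0=0$ we have $v_\infty\ge v_t$, so the lower bounds of Section 2 carry over to $\hat\pi$.

### 4.2 AN ILLUSTRATIVE EXAMPLE WITH MATCHING LOWER BOUNDS

Take $\gamma=1$ and a chain of states $1,\dots,L$. In state $i$, one action pays a Bernoulli reward with unknown mean $\frac12+\theta_i$, and the other pays $\frac12$. Both move one state forward, and the episode ends after state $L$.

Divide the chain into $K$ equal blocks. The buffer holds $n$ episodes from each of two deterministic behaviors, labeled by behavior. The behaviors disagree in every state, and on each block at least one of them is optimal. They are revealed only through the buffer. Call this class of instances $\mathcal C(L,K)$.

**Theorem 4.2.** *There are absolute constants $c_0,d_0>0$ such that the following hold for estimating $v^*(1)$ on $\mathcal C(L,K)$.*

*(a) Run Algorithm 1 with $v_0=f_t=0$ and one group for each state, behavior and length. With probability at least $1-2\delta$, for all $t\ge K$,*

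$$0\le v^*(1)-v_t(1)\le3\sqrt{LK\kappa_K(n)}+18LK\kappa_K(n).$$

*(b) If $K\ge d_0$, every estimator has error at least $c_0\sqrt{LK/n}\,/\log^{3/2}K$ with probability at least $1/4$ on some instance.*

*(c) If $L\ge d_0$, every estimator that sees only the multiset of transitions $(s,a,r,s')$ has error at least $c_0L/(\sqrt n\log^{3/2}L)$ with probability at least $1/4$ on some instance. This holds even for $K=1$.*

For $\varepsilon\le1$, Algorithm 1 thus needs $\tilde O(LK/\varepsilon^2)$ episodes, without knowing $K$ or the blocks. Part (c) covers plug-in planning, pessimistic value iteration, and any learner that draws single transitions uniformly from the completed buffer. Each of them needs more data by a factor of $L/K$, up to logarithms, however much computation it uses.

## 5 RELATED WORKS

VTLB is our starting point. Highway reinforcement learning (Wang et al., 2024) proves convergence for related operators that take maxima of *expected* multi-step returns. Optimality tightening (He et al., 2017) and long-horizon Q-learning (Abraham et al., 2026) impose sampled inequalities. The latter bounds the resulting false penalties in stochastic environments but does not remove them. El Shar & Jiang (2020) prove asymptotic convergence with noisy bounds, using a known transition function. Theorem 2.3 needs only trajectories and gives a finite-sample rate.

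For one-step data, the minimax rate goes back to Azar et al. (2013). The sharpest bound we know is that of Zurek & Chen (2026), who obtain plug-in error $37\sqrt{H^3\log(16SA/\delta)/n}$ with $S$ states, $A$ actions and known rewards in $[0,1]$. Model-free counterparts are studied by Jin et al. (2024) and in arXiv:2612.20059. Corollary 2.4 recovers that rate up to logarithms, and we claim no novelty for this special case. Subtracting confidence widths in backups is also standard (Sidford et al., 2018; Rashidinejad et al., 2021; Yin & Wang, 2021), but those methods pay a width at every step. Theorem 4.2(c) shows that no refinement based on unordered transitions can match our bound.

The idea that good heuristics or base policies shorten the effective horizon appears in Cheng et al. (2021) and Laidlaw et al. (2023). A group with a single law is an option (Sutton et al., 1999), and the statistical benefits of options are studied by Fruit & Lazaric (2017) and Hu & Leung (2023). To our knowledge, the horizon-free comparison with the exact iteration on overlapping, adaptively collected segments is new, as is the separation in Theorem 4.2.

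Several tools are borrowed. Statistic (1) is the dual form of an empirical likelihood bound (Honda & Takemura, 2010). Its validity follows from the universal portfolio argument of Cover (1991), as in Orabona & Jun (2024). Filippi et al. (2010) used likelihood regions inside optimistic Bellman backups. Our variance accounting is a form of the total variance argument of Azar et al. Proposition 4.1 adapts the absorbing-state construction of Agarwal et al. (2020) and the monotone residual idea of Zurek & Chen. Lemma A.3 uses the moment matching method of Lepski et al. (1999) and Cai & Low (2011).

## 6 CONCLUSIONS

Value target lower bounding can be run on sampled trajectories in stochastic environments while keeping its convergence guarantee and its speed. The sample cost is governed by the number of segments that must be joined. It can be smaller than that of every method using unordered transitions by nearly the full task length.

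### 6.1 FUTURE WORK

Our results are tabular, and the algorithm stores its segments. The policy guarantee needs independent rollouts, although the value guarantees do not. Statistic (1) is also conservative when the environment is known to be deterministic. Extending the guarantees to function approximation remains open.

# A APPENDIX

## A.1 PROOFS

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $1/\alpha$ with probability at most $\alpha$. If a group receives only finitely many segments, its supermartingales are frozen after the last one.

### A.1.1 The confidence bound

Letting $c\downarrow0$ in (1) shows that $\Lambda\ge0$, and the AM–GM inequality bounds $\Lambda$ by the sample mean. It is nondecreasing in each $y_i$. Adding $a\ge0$ to every $y_i$ raises it by at most $a$, as the substitution $c'=c+a$ shows. Since $\Gamma\le\gamma$, for nonnegative tables $v,w$ and $a\ge0$,

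$$v\le w+a\quad\Longrightarrow\quad\Lambda_g(v)\le\Lambda_g(w)+\gamma a.\tag{3}$$

**Lemma A.1.** *If $y_i\ge0$ and $\mathbb E[y_i\mid\mathrm{past}]\le m$, then with probability at least $1-\delta/M$ we have $\Lambda(y_1,\dots,y_n)\le m$ for all $n$.*

*Proof.* The case $m=0$ is immediate. Otherwise, $W_n(z)=\prod_{i\le n}(1-z+zy_i/m)$ is a nonnegative supermartingale for each $z\in[0,1]$, and so is $\bar W_n=\int_0^1W_n(z)\,dz$. With probability at least $1-\delta/M$, we have $\bar W_n\le M/\delta$ for all $n$.

The polynomial $W_n$ is a nonnegative combination of the terms $z^k(1-z)^{n-k}$. Each term is at most $\binom nk^{-1}$, which is $n+1$ times its integral. Hence $W_n(z)\le(n+1)\bar W_n$ for all $z$. Taking $z=m/(m+c)$ gives

$$\prod_{i\le n}(c+y_i)\le\frac{M(n+1)}\delta(c+m)^n\quad\text{for all }c>0.\qquad\square$$

For $Y\ge0$ with finite mean $\mu$, define $h_c(Y)=1/\mathbb E[(c+Y)^{-1}]-c$. Then

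$$0\le h_c(Y)\le\mu,\qquad h_c(Y)\ge\mu-\operatorname{Var}(Y)/c.\tag{4}$$

The first two bounds follow from $Y\ge0$ and Jensen's inequality. For the last, note that

$$\mathbb E\frac1{c+Y}=\frac1{c+\mu}+\mathbb E\frac{(Y-\mu)^2}{(c+\mu)^2(c+Y)}\le\frac1{c+\mu}\Big(1+\frac{\operatorname{Var}Y}{c(c+\mu)}\Big),$$

and apply $1/(1+u)\ge1-u$.

**Lemma A.2.** *Fix $c>0$, $m\ge0$ and $t\ge1$. Suppose the conditional law of each $y_i\ge0$ has $h_c\ge m$. With probability at least $1-\delta/(Mt)$, for all $n\ge1$,*

$$\Lambda(y_1,\dots,y_n)\ge m-(c+m)\kappa_t(n).$$

*Proof.* The product $\prod_{i\le n}(c+m)/(c+y_i)$ is a nonnegative supermartingale. With the stated probability it never exceeds $Mt/\delta$. Using this $c$ in (1) then gives $\Lambda\ge(c+m)e^{-\kappa_t(n)}-c$. Finally, $e^{-u}\ge1-u$. $\square$

### A.1.2 Proof of Theorem 2.3

We begin with the easier parts (a) and (c).

**Part (a).** Apply Lemma A.1 to $y_i=R_i+\Gamma_iv^*(s_i')$, using (2). Because segments within a group do not overlap, each $y_i$ is determined by the time the next segment starts. A union bound shows that, with probability at least $1-\delta$, every group $g$ at every state $s$ satisfies $\Lambda_g(v^*)\le v^*(s)$ at all times.

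Let $D_t=\|(v_t-v^*)^+\|_\infty$. On this event, (3) gives $\Lambda_g(v_t)\le v^*(s)+\gamma D_t$. By (2), we also have $f_t\le\bar G^{v_t}\le v^*+\gamma D_t$. Thus $D_{t+1}\le\gamma D_t$.

**Part (c).** Fix a table $x\ge0$ and a one-step group. Its targets $Y=R+\gamma x(s')$ are i.i.d. and integrable. By the strong law, almost surely for every integer $c\ge1$,

$$\liminf\Lambda_g(x)\ge e^{\mathbb E\log(c+Y)}-c\ge c\,\mathbb E\log(1+Y/c).$$

The right side increases to $\mathbb EY$ as $c\to\infty$. By (3), $\liminf_tv_t\ge x$ therefore implies $\liminf_tv_t\ge\mathcal Bx$ almost surely. Induction gives $\liminf_tv_t\ge\mathcal B^j0$ for all $j$, so $\liminf_tv_t\ge v^*$. Part (a) supplies the matching upper limit.

**Part (b).** Assume $V>0$, since otherwise the claim is trivial, and fix $c\ge8V$. We construct deterministic tables $w_j$ that lie below $v_j$ with high probability, and then bound $v^*-w_j$.

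*Step 1: comparison.* Put $w_0=x_0$. Where the plan stops, put $w_{j+1}(s)=x_{j+1}(s)$. Where it uses $g$, put

$$m_j(s)=\inf_{P\in\mathcal P_g}h_c\big(R+\Gamma w_j(s')\big),\qquad w_{j+1}(s)=\big(m_j(s)-(c+V)\kappa_t(n_g)\big)^+,$$

with $h_c$ computed under $P$. By (2), (4) and induction, $m_j(s)$ and $w_j(s)$ lie in $[0,v^*(s)]$.

Apply Lemma A.2 to the targets $R_i+\Gamma_iw_j(s_i')$ for each of the at most $Mt$ pairs $(j,s)$ at which the plan uses a group. The function $\kappa_t$ is decreasing and $\Lambda\ge0$. So, with probability at least $1-\delta$, each such group satisfies $\Lambda_g(w_j)\ge w_{j+1}(s)$ whenever it holds at least $n_g$ segments. If the plan is available, monotonicity and induction give $v_j\ge w_j$ for all $j\le t$.

*Step 2: a recursion for the error.* Let $e_j=v^*-w_j\in[0,V]$, and suppose the plan uses $g$ at $(j,s)$. Write $Y^*=R+\Gamma v^*(s')$ and $Z=\Gamma e_j(s')$, so that $R+\Gamma w_j(s')=Y^*-Z$. Define

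$$d_P=v^*(s)-\mathbb E_PY^*+\frac2c\operatorname{Var}_PY^*+(c+V)\kappa_t(n_g)\ \ge0.$$

By (4) and $\operatorname{Var}(Y^*-Z)\le2\operatorname{Var}Y^*+2\operatorname{Var}Z$,

$$e_{j+1}(s)\le\sup_{P\in\mathcal P_g}\Big\{\mathbb E_PZ+\frac2c\operatorname{Var}_PZ+d_P\Big\}.\tag{5}$$

*Step 3: absorbing the variance of the error.* Let $p(z)=z+4z^2/c$ and $\beta=1+8V/c\le2$. On $[0,V]$, the function $p$ is increasing and $\beta$-Lipschitz. Moreover,

$$\mathbb Ep(Z)=p(\mathbb EZ)+\frac4c\operatorname{Var}Z,\qquad p(\Gamma z)\le\Gamma p(z).$$

Both $e_{j+1}(s)$ and $\mathbb E_PZ$ lie in $[0,V]$, so (5) yields

$$\begin{aligned}
p(e_{j+1}(s))&\le\sup_P\Big\{p(\mathbb E_PZ)+\frac{2\beta}c\operatorname{Var}_PZ+\beta d_P\Big\}\\
&\le\sup_P\big\{\mathbb E_P[\Gamma p(e_j(s'))]+\beta d_P\big\}.
\end{aligned}$$

Let $\Phi_j=b_j+2\sigma_j^2/c+(c+V)\rho_j$. Definition 2.2 gives $\Phi_{j+1}(s)\ge d_P+\mathbb E_P[\Gamma\Phi_j(s')]$ for every $P\in\mathcal P_g$. Initially and at stops, $e=b=\Phi$ and hence $p(e)\le\beta\Phi$. By induction, $e_t\le p(e_t)\le\beta\Phi_t$.

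Since $\beta(c+V)\le9c/4$, we conclude that on the event of Step 1 an available plan gives, at all states,

$$v_t\ge x_t-\frac{4(\sigma_t^2+2Vb_t)}c-\frac94c\rho_t.\tag{6}$$

*Step 4: choosing $c$.* At the given state, let $Q=\sigma_t^2(s)+2Vb_t(s)$. The claim is immediate if $\rho_t(s)=0$ or $Q=\infty$. Otherwise take the deterministic value $c=\max\{8V,\frac43\sqrt{Q/\rho_t(s)}\}$. The two losses in (6) are then at most $3\sqrt{Q\rho_t(s)}$ and $3\sqrt{Q\rho_t(s)}+18V\rho_t(s)$. $\square$

### A.1.3 Proof of Corollary 2.4

Take the plan that follows the maximizers in the definition of $x_j$, with $n_g=n$. It is available, and $\rho_t\le\bar\rho:=\min(t,H)\kappa_t(n)$. Also $b_t\le V\le U$, because $\mathcal G$ contains the one-step groups.

The function $q(y)=2Uy-y^2$ is increasing and concave on $[0,U]$, with $q(0)=0$. By (2),

$$q(v^*(s))\ge q(\mathbb EY^*)=\operatorname{Var}Y^*+\mathbb Eq(Y^*)\ge\operatorname{Var}Y^*+\mathbb E[\Gamma q(v^*(s'))].$$

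Induction gives $\sigma_t^2\le q(v^*)\le U^2$, so $\sigma_t^2+2Vb_t\le3U^2$. Use (6) with the single choice $c=\max\{8V,\frac43\sqrt{3U^2/\bar\rho}\}$. At all states,

$$x_t-v_t\le6\sqrt3\,U\sqrt{\bar\rho}+18U\bar\rho.$$

If $\sqrt{\bar\rho}\le1/12$, this is at most $12U\sqrt{\bar\rho}$. Otherwise the same bound follows from $x_t\le U$ and $v_t\ge0$.

The upper bound is Theorem 2.3(a). The last claim follows from $x_t\ge\mathcal B^tx_0\ge v^*-\gamma^t\|v_0-v^*\|_\infty$. $\square$

### A.1.4 Proof of Proposition 4.1

By (3), the update is a monotone $\gamma$-contraction, so $v_\infty$ exists. Fix a state $s$. For $u\ge0$, let $v^u$ be the fixed point obtained when the entry at $s$ is held equal to $u$. This table depends only on data at other states. By (3), it is nondecreasing and 1-Lipschitz in $u$. By uniqueness, it equals $v_\infty$ when $u=v_\infty(s)$.

For a group $g$ at $s$, the map $F_g(u)=\mathbb E_g[R+\Gamma v^u(s')]$ is a $\gamma$-contraction of $[0,\infty)$. Let $u_g$ be its fixed point. Conditioning on the data at other states, Lemma A.1 gives $\Lambda_g(v^{u_g})\le u_g$ with probability at least $1-\delta/M$. Assume that this holds for all groups.

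For $u>u_g$, (3) gives $\Lambda_g(v^u)\le u_g+\gamma(u-u_g)<u$. The group chosen by $\hat\pi$ satisfies $\Lambda_g(v^u)=u$ at $u=v_\infty(s)$, so $v_\infty(s)\le u_g$. Since $F_g(u)-u$ is decreasing and vanishes at $u_g$,

$$v_\infty(s)\le F_g(v_\infty(s))=\mathbb E_g[R+\Gamma v_\infty(s')].$$

Iterating this inequality along $\hat\pi$ and using $\Gamma\le\gamma<1$ proves $v_\infty\le v^{\hat\pi}$. $\square$

### A.1.5 Proof of Theorem 4.2

**Lemma A.3.** *Let $d$ exceed a sufficiently large absolute constant, and put $m=\lceil\log_2d\rceil$. For each $i\le d$, observe $N$ independent Bernoulli variables with mean $\frac12+\theta_i$. For every possibly randomized estimator of $F=\sum_i\theta_i^+$, there is a $\theta$ at which its error is at least $d/(32m^{3/2}\sqrt N)$ with probability at least $1/4$.*

*Proof.* Put $a=1/(2\sqrt N)$. Give the point $(j-m)a/m$ the weight $\binom{2m}j2^{1-2m}$, for $j=0,\dots,2m$. The even and odd indices define probability measures $\nu_0$ and $\nu_1$ on $[-a,a]$.

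A finite difference of order $2m$ annihilates polynomials of lower degree, so the moments of $\nu_0$ and $\nu_1$ agree below degree $2m$. The second forward difference of $j\mapsto(j-m)^+$ is the indicator of $j=m-1$. Hence the two means of $\theta^+$ differ by

$$D=\frac am\binom{2m-2}{m-1}2^{1-2m}\ge\frac a{4m^{3/2}}.$$

Encode the observations of one coordinate as signs $\xi_l$. Their likelihood ratio against fair coins is $\prod_l(1+2\theta\xi_l)$, and products of distinct signs are orthonormal under fair coins. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most

$$\sum_{k\ge2m}\binom Nk4^k(2a^k)^2\le4\sum_{k\ge2m}\frac1{k!}\le\frac8{(2m)!}.$$

Under the product priors $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$, the laws of all the data thus have total variation distance at most $d\sqrt{2/(2m)!}$. This is at most $1/4$ for large $d$.

Under either prior, $\operatorname{Var}F\le da^2$. By Chebyshev's inequality, $F$ is more than $dD/4$ from its mean with probability at most $256m^3/d$, which is at most $1/8$ for large $d$.

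Suppose an estimator had error below $dD/4$ with probability above $3/4$ for every $\theta$. Choosing the prior whose mean of $F$ is nearer to the estimate would give a test with both error probabilities below $3/8$. Their sum must be at least $1-1/4$, a contradiction. Finally, $dD/4\ge d/(32m^{3/2}\sqrt N)$. $\square$

**Part (a).** Take the plan of $K$ sweeps that crosses each block using an optimal logged behavior and stops with value 0 everywhere else. At state 1 it has $b_K=0$, $\sigma_K^2\le L/4$ and $\rho_K=K\kappa_K(n)$. Also $V\le L$. Theorem 2.3(a) and (b) give the claim at $t=K$. It persists because $v_t$ increases with $t$ and stays below $v^*$.

**Part (b).** Let one behavior always take the Bernoulli action and the other always take the constant action. Let $\theta$ equal $\vartheta_k$ throughout block $k$. These instances belong to $\mathcal C(L,K)$, and

$$v^*(1)=\frac L2+\frac LK\sum_{k=1}^K\vartheta_k^+.$$

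The full buffer consists of $nL/K$ Bernoulli observations for each $\vartheta_k$, together with deterministic entries. Apply Lemma A.3 with $d=K$ and $N=nL/K$.

**Part (c).** For arbitrary $\theta$, let the first behavior take the Bernoulli action exactly where $\theta_i>0$, and let the second do the opposite. The first is optimal everywhere, so the instance belongs to $\mathcal C(L,K)$ for every $K$ dividing $L$.

Each state-action pair occurs exactly $n$ times, whatever $\theta$ is. The multiset of transitions is therefore a fixed function of $n$ Bernoulli observations for each $\theta_i$. Since $v^*(1)=L/2+\sum_i\theta_i^+$, Lemma A.3 with $d=L$ and $N=n$ completes the proof. $\square$
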